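# An Undecidability Threshold for Apobayesian Relatives of Winnow

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mistake-driven Bayesian algorithms obtained by varying the prior behind the algorithm *SASB* of Littlestone and Mesterharm [LM97]. Our priors say that the two labels are equally likely and that a single attribute is relevant. The accuracy of this attribute is either a fixed number in $(\frac12,1)$, which gives the Weighted Majority algorithm, or has a distribution symmetric about $\frac12$ with no atoms at $0$, $\frac12$, or $1$. Each such prior has an explicit critical gap $\delta^*$, which is positive exactly when the support of the accuracy avoids $\frac12$. Suppose that the data are separable through the origin with gap $\delta$ (by nonnegative weights, in the case of Weighted Majority). For $\delta>\delta^*$ the usual analysis gives $O(\log n)$ mistakes with $n$ attributes. We show that for every positive $\delta<\delta^*$ the algorithm can simulate any two-counter machine on such data. It is therefore undecidable whether the algorithm has a finite mistake bound on a given separable set of examples, and no computable function of $n$ bounds the mistake bounds that are finite.

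## 1 Introduction

We consider on-line learning with two labels. In each trial the learner sees an instance, predicts its label, and is then told the label. A Bayesian learner predicts from the posterior given all earlier trials. If it instead discards every trial in which it predicted correctly, it becomes what Littlestone and Mesterharm [LM97] call an *apobayesian* algorithm.

Their algorithm *SASB* comes from a prior under which one attribute is relevant and matches the label with a uniformly distributed probability. It makes $O(\delta^{-2}\log(n/\delta))$ mistakes on any data that are linearly separable with gap $\delta$. The analysis picks a *target distribution*, meaning a distribution over the models that would predict perfectly, and shows that each mistake brings the posterior closer to it in relative entropy. They observe that a finite mistake bound requires a target distribution, and that their argument also requires further conditions on the prior and the likelihood.

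We ask what happens in between. Suppose that a target distribution exists but the prior does not meet the further conditions. For instance, the prior might say that the relevant attribute matches the label with probability at least $0.51$ or at most $0.49$. Can one tell from the examples whether the algorithm will stop making mistakes?

One cannot. For the priors of Section 2, which fix the probability of each label at $\frac12$, we identify a critical gap $\delta^*$. Above it the familiar logarithmic bound holds. Below it, any two-counter program can be compiled into a finite separable set of boolean examples on which the mistakes of the algorithm execute the program. At most one example is misclassified at any moment, so the order of presentation does not matter as long as every example keeps recurring. The mistakes stop if and only if the program halts.

The result covers the Weighted Majority algorithm [LW94] and the Balanced version of Winnow [Lit89] on $\pm1$ attributes, at every fixed learning rate and with equal initial weights. When Weighted Majority halves the weights of the attributes that voted wrongly, the critical gap is $\log_2\frac98\approx0.17$.

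The upper bound uses the standard potential argument for these algorithms [Lit89, LW94, CHP96], and we claim no novelty for it. For general sufficient conditions [LM97] refers to the report [Lit96], which we have not seen. The function that defines our threshold also relates edges to margins in AdaBoost [RW05], where it is known to be tight [RSD07]. Multiplicative updates are known to cycle in boosting [RDS04] and to behave chaotically in games [PPP17].

The closest results that we know concern other learning dynamics. Chatziafratis, Roughgarden, and Wang [CRW19] encode polynomial-space computations in on-line gradient descent. Andrade, Frongillo, and Piliouras [AFP23] prove Turing completeness for the replicator dynamic in matrix games, a continuous-time counterpart of multiplicative updates. We obtain unbounded computation from the discrete algorithms themselves, on noise-free separable data, for every gap below the point where the convergence proof takes over. We know of no earlier undecidability result for the convergence of a Winnow family algorithm.

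Section 2 describes the Bayesian algorithms, and Section 3 states our results for their apobayesian variants. Section 4 gives the simulation for Weighted Majority. Section 5 extends it to symmetric priors, and Section 6 concludes.

## 2 A Family of Bayesian Learning Algorithms

We write instances as $\mathbf x\in\{-1,1\}^n$ and labels as $y\in\{-1,1\}$. The *vote* of attribute $i$ on an example is $z_i=x_iy$, which is $+1$ when the attribute matches the label.

In each model the label is a fair coin, and the votes are independent of the label and of each other. One attribute votes $+1$ with probability $\theta$, and the others do so with probability $\frac12$. It is convenient to write $\theta=e^\eta/(2\cosh\eta)$ with $\eta$ real. If attribute $i$ is the relevant one, an example has probability

$$2^{-(n+1)}\frac{e^{\eta z_i}}{\cosh\eta}=2^{-(n+1)}(1+z_i\tanh\eta).\tag{1}$$

The prior chooses $i$ uniformly and chooses $\eta$ from a distribution $\nu$ that does not depend on $n$. Throughout the paper $\nu$ is of one of two kinds:

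- a *point prior* is concentrated at a single positive value;
- a *symmetric prior* is invariant under $\eta\mapsto-\eta$ and has no atom at $0$.

Define

$$W_t(h)=\int\tanh\eta\;\frac{e^{\eta h}}{(\cosh\eta)^t}\,d\nu(\eta).$$

For $|h|\le t$ this is finite and strictly increasing in $h$. For a symmetric prior it is an odd function of $h$. By (1), the Bayesian algorithm is the following.

**Algorithm** $B_\nu$ The algorithm keeps a count $t$ of trials and, for each attribute, the sum $h_i$ of its votes. We call $h_i$ the *height* of the attribute.

**Initialization** $t\leftarrow0$ and $h_i\leftarrow0$ for $i=1,\ldots,n$

**Prediction** Predict $+1$ if $\sum_iW_t(h_i)x_i>0$, and predict $-1$ otherwise

**Update** $t\leftarrow t+1$ and $h_i\leftarrow h_i+x_iy$ for each $i$

## 3 The Apobayesian Algorithms

Let $A_\nu$ be the variant of $B_\nu$ that updates only after a mistake, so that $t$ now counts mistakes. The *score* of an example is $\sum_iW_t(h_i)z_i$. An example with a negative score is misclassified, and one with a positive score is classified correctly.

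For a point prior at $\eta$, the algorithm $A_\nu$ is Weighted Majority with multiplier $e^{-2\eta}$. For the symmetric prior on $\{-\eta,\eta\}$ the weights are proportional to $\sinh(\eta h_i)$, as in Balanced Winnow. If $\theta$ is uniform, we get *SASB* with its label probability fixed at $\frac12$.

A set $S$ of examples is *$\delta$-separable* if there is a vector $\gamma$ with $\sum_i|\gamma_i|=1$ such that $\sum_i\gamma_iz_i\ge\delta$ on all of $S$. This is the condition of [LM97] with the gap centered at $\frac12$. The set is *positively* $\delta$-separable if we can take $\gamma\ge0$. Such a set has a target distribution: choose attribute $i$ with probability $\gamma_i$, and use any positive $\eta$ in the support of $\nu$.

Let $M_\nu(S)$ be the supremum of the number of mistakes made by $A_\nu$ over all sequences of examples from $S$. Let $\eta_0$ be the infimum of the positive part of the support of $\nu$, and put

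$$\delta^*=\frac{\ln\cosh\eta_0}{\eta_0},$$

with $\delta^*=0$ when $\eta_0=0$.

**Theorem 1** *Suppose that $\delta>\delta^*$. Let $S$ be $\delta$-separable, and positively so if $\nu$ is a point prior. Then $M_\nu(S)\le K(1+\ln n)$, where $K$ depends only on $\nu$ and $\delta$.*

For the other side of the threshold we use *two-counter machines*. Such a machine has two counters, initially zero, and a finite list of instructions of three kinds:

- a *plain* instruction adds $0$ or $1$ to a counter and goes to a specified instruction;
- a *test* goes to one instruction if a specified counter is zero, and otherwise subtracts $1$ from that counter and goes to another;
- a *halt* stops the machine.

It is undecidable whether a given two-counter machine halts [Min67].

**Theorem 2** *Let $\nu$ be a point prior or a symmetric prior, and suppose that $0<\delta<\delta^*$. There is a computable map taking each two-counter machine with $m$ instructions to a positively $\delta$-separable set $S$, with $O(m)$ examples and $O(m)$ attributes, such that:*

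1. *On any sequence from $S$, at every moment $A_\nu$ misclassifies at most one member of $S$.*
2. *$M_\nu(S)$ is finite if and only if the machine halts. In that case it is at least the number of plain instructions and tests that the machine executes.*

*The implied constants depend only on $\nu$ and $\delta$.*

**Corollary 3** *Fix $\nu$ and $\delta$ as in Theorem 2. No algorithm decides, for all positively $\delta$-separable sets $S$, whether $M_\nu(S)$ is finite. No computable function of $n$ bounds $M_\nu(S)$ on all such sets for which it is finite.*

Either one would decide the halting problem. By the first part of Theorem 2, the same conclusions hold if we cycle through $S$ in a fixed order, or if we sample $S$ uniformly and ask about almost sure convergence.

As an illustration, take the uniform distribution for $\theta$, which has $\delta^*=0$. Delete the interval $(\frac12-\alpha,\frac12+\alpha)$, where $0<\alpha<\frac12$, and renormalize. Then $\tanh\eta_0=2\alpha$, and the concavity of $\tanh$ gives $\delta^*>\alpha$. An arbitrarily small change in the prior thus turns an algorithm that converges for every positive gap into one whose convergence is undecidable.

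**Proof of Theorem 1** Let

$$\Phi=\sum_i\int e^{\eta h_i}(\cosh\eta)^{-t}\,d\nu(\eta).$$

Initially $\Phi=n$. By (1), an update adds the score of the example to $\Phi$. The score of a mistake is not positive, so $\Phi\le n$ always.

The function $(\ln\cosh\eta)/\eta$ is continuous and increasing on $(0,\infty)$ and tends to $0$ at $0$. Since $\delta>\delta^*$, there is an $r>0$ for which the set $I=\{\eta>0:\delta\eta-\ln\cosh\eta\ge r\}$ has positive probability.

After $t$ mistakes we have $\sum_i\gamma_ih_i\ge\delta t$. Hence some attribute has $|h_i|\ge\delta t$, and some attribute has $h_i\ge\delta t$ if $\gamma\ge0$. Integrate the term for this attribute over $I$, or over $-I$ if its height is negative. This gives $\nu(I)e^{rt}\le n$. ∎

## 4 Simulating a Machine with Weighted Majority

We now prove Theorem 2 for a point prior at $\eta_0$. Put $\lambda=e^{\eta_0}$. Choose an even integer $D\ge2$ and an integer $B\ge2$ so that, with

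$$P=D+2B,\qquad\mu=D/P,$$

we have $\delta<\mu<\delta^*$. The second inequality says that

$$\lambda^\mu<\cosh\eta_0.\tag{2}$$

From here on a *constant* may depend on $\nu$, $D$, and $B$, but not on the machine.

**The examples** We draw the program as a directed graph with vertex set $V$. Each instruction is a vertex. Each possible transition between instructions is a path of $P$ edges with its own interior vertices. Thus one path leaves a plain instruction, two leave a test, and none leaves a halt. Instruction vertices have *level* $0$, and the $j$th interior vertex of a path has level $j$. The run of the machine traces a walk from the starting instruction $v_0$.

There is one example for each edge. We specify its votes $\mathbf z$, and for either choice of label $y$ its instance is $y\mathbf z$. No score will be zero in this section, so the labels are arbitrary.

We argue by induction on $t$. Assume that the first $t$ mistakes were the first $t$ edges of the walk, and let $v$ be the vertex reached. We must show that the next edge of the walk, if there is one, has a negative score, and that every other edge has a positive score. Both numbered assertions of Theorem 2 then follow.

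For now each attribute carries a positive real *coefficient* that multiplies its term in the score. At the end we replace coefficients by repeated attributes. Up to a positive factor, the score of an edge $e$ is its *normalized score*

$$\sum_i(\text{coefficient of }i)\,\lambda^{h_i-\mu t}z_i(e).$$

**Control attributes** These attributes record the current vertex. Let $\Xi$ be a family of at most $2|V|$ sign vectors $\xi\in\{-1,1\}^V$ whose coordinates are unbiased and pairwise independent when $\xi$ is drawn uniformly. To obtain one, name the vertices by distinct nonzero binary vectors of the least possible length and take all parity functions. We write $\mathbf E$ for the average over $\Xi$.

There is a control attribute $(k,\xi)$ for each *type* $k\in\{0,\ldots,P-1\}$ and each $\xi\in\Xi$. The *position* $p_k(u)\in\{1,\ldots,P\}$ of a vertex $u$ is its level minus $k$, modulo $P$. On an edge $e$ from $u$ to $w$, with $p=p_k(u)$, the attribute votes

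$$z_{k,\xi}(e)=\begin{cases}\xi_w&\text{if }p\le2B\text{ and }p\text{ is odd},\\-\xi_u&\text{if }p\le2B\text{ and }p\text{ is even},\\+1&\text{if }p>2B.\end{cases}\tag{3}$$

On every edge the average of these votes over $k$ and $\xi$ is $D/P=\mu$. The examples are therefore positively $\delta$-separable, whatever attributes we add later.

Call $u$ *marked* for type $k$ if $p_k(u)$ is even and at most $2B$. Define

$$f(p)=\max(0,\,p-1-2B)-\mu(p-1),\qquad\varphi_{k,\xi}(u)=f(p_k(u))+\xi_u\mathbf 1[u\text{ is marked}].$$

The formula gives $f(P+1)=0=f(1)$. Checking the three cases of (3), we find

$$z_{k,\xi}(e)=\varphi_{k,\xi}(w)-\varphi_{k,\xi}(u)+\mu.\tag{4}$$

The current height of $(k,\xi)$ is therefore $\mu t+\varphi_{k,\xi}(v)-\varphi_{k,\xi}(v_0)$. We give this attribute the coefficient $a_k\lambda^{\varphi_{k,\xi}(v_0)}/|\Xi|$, with $a_k$ chosen below. The control attributes then contribute

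$$C(v,e)=\sum_ka_k\,\mathbf E\big[\lambda^{\varphi_{k,\xi}(v)}z_{k,\xi}(e)\big]$$

to the normalized score.

**Lemma 4** *There are positive constants $a_0,\ldots,a_{P-1}$ and $\rho$ such that:*

- *$C(v,e)\ge\rho$ if $e$ does not leave $v$;*
- *$C(v,e)\le-\rho$ if $e$ leaves $v$ and $v$ is an interior vertex;*
- *$C(v,e)=0$ if $e$ leaves $v$ and $v$ is an instruction vertex.*

**Proof** We will take every $a_k\ge1$. Suppose first that $e$ goes from $u\ne v$ to $w$. A type that votes $-\xi_u$ contributes zero, by pairwise independence. A type that votes $\xi_w$ contributes zero if $w\ne v$, and a positive amount if $w=v$. Each of the $D$ types that vote $+1$ contributes at least $\min_p\lambda^{f(p)}$. This proves the first assertion.

Now let $e$ leave $v$. The expectation for type $k$ is $s(p_k(v))$, where

$$s(p)=\begin{cases}0&\text{if }p\le2B\text{ and }p\text{ is odd},\\-\lambda^{f(p)}\sinh\eta_0&\text{if }p\le2B\text{ and }p\text{ is even},\\\lambda^{f(p)}&\text{if }p>2B.\end{cases}$$

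Let $F(p)$ be the value of $\mathbf E\,\lambda^{\varphi_{k,\xi}(v)}$ when $p_k(v)=p$, and put $F(P+1)=F(1)$. For $z=\pm1$ we have $\lambda^z=\cosh\eta_0+z\sinh\eta_0$, so (4) gives

$$\lambda^\mu F(p+1)=F(p)\cosh\eta_0+s(p)\sinh\eta_0.$$

Summing over $p$ and using (2), we obtain

$$G:=-\sum_ps(p)=\frac{\cosh\eta_0-\lambda^\mu}{\sinh\eta_0}\sum_pF(p)>0.$$

Take $a_0=1+G/s(P)$, and $a_k=1$ for $k\ne0$. As $k$ varies, $p_k(v)$ takes each value once, so

$$C(v,e)=-G+G\,\frac{s(p_0(v))}{s(P)}.$$

Since $f$ is strictly increasing on $\{2B+1,\ldots,P\}$, the function $s$ has its unique maximum at $P$. Finally, $p_0(v)=P$ exactly when $v$ is an instruction vertex. ∎

The control attributes thus move the algorithm along a path and leave a tie at each instruction. The counters will break the tie.

**Counter attributes** We add five attributes. Each counter has two, with coefficient $\varepsilon$ apiece. The fifth is a *reference* attribute with coefficient $2\varepsilon/\lambda$, which we regard as belonging to a counter that is always zero. Their votes on the first edge of a path are as follows.

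- For a plain instruction, all five vote $-1$.
- For the zero branch of a test, both attributes of the tested counter vote $-1$ and the reference votes $+1$. For the nonzero branch these three votes are reversed. On both branches the two attributes of the other counter cast opposite votes.

On the other $P-1$ edges we choose each attribute's votes so that its total over the path is $D-2\Delta$, where $\Delta\in\{-1,0,1\}$ is the change that the transition makes to its counter. This is possible because $P-1$ is odd, and the remaining votes must have an odd sum of absolute value at most $D+3\le P-1$.

At an instruction vertex, an attribute whose counter holds $c$ has height $\mu t-2c$. This lies between $0$ and $\mu t$, because $c\le t/P$ and $D\ge2$. At all times, then, the five heights satisfy

$$-P\le h\le\mu t+P.\tag{5}$$

Their contribution to a normalized score is at most $6\varepsilon\lambda^P$ in absolute value. Take any positive constant $\varepsilon\le\rho/(12\lambda^P)$. In the first two cases of Lemma 4 the score then keeps its sign, and its absolute value is at least $\rho/2$.

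In the third case the counter attributes decide. The edge leaving a plain instruction has normalized score at most $-2\varepsilon/\lambda$. At a test of a counter holding $c$, the two attributes of the other counter cancel. The zero branch has normalized score

$$2\varepsilon(\lambda^{-1}-\lambda^{-2c}),$$

and the nonzero branch has the negative of this. The displayed quantity is negative if $c=0$, and is at least $2\varepsilon(\lambda^{-1}-\lambda^{-2})$ if $c\ge1$. So exactly the branch that the machine takes is misclassified. No edge leaves a halt, so at a halt all scores are positive. This completes the induction for attributes with coefficients.

**Removing the coefficients** Along the run, all normalized scores are bounded away from zero by a constant. The sum of the absolute values of their terms is bounded above by a constant. A sufficiently small constant relative change in the coefficients therefore preserves every sign and keeps the scores bounded away from zero.

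Apart from the factor $1/|\Xi|$, the coefficients come from a finite list of constants. Replace these by nearby positive rationals, and multiply all coefficients by $|\Xi|$ times a common denominator. The coefficients are now integers with sum $O(|\Xi|)=O(m)$. An attribute with coefficient $j$ behaves exactly like $j$ identical ordinary attributes.

The same rationals serve for every machine, so the map is computable even when $\lambda$ is not a computable number. This proves Theorem 2 for point priors. ∎

## 5 Simulating a Machine with a Symmetric Prior

Now let $\nu$ be symmetric with $\eta_0>0$, and keep $\lambda,D,B,P,\mu$ as above. We show that on our examples $A_\nu$ comes to behave like Weighted Majority. We then add attributes that guide it until it does.

Put $g(\eta)=\mu\eta-\ln\cosh\eta$ and

$$N_t=\int_{[\eta_0,\infty)}\tanh\eta\;e^{tg(\eta)}\,d\nu(\eta).$$

**Lemma 5** *As $t\to\infty$, the difference $W_t(h)/N_t-\lambda^{h-\mu t}$ tends to zero uniformly over the heights $h$ satisfying (5).*

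**Proof** Let $\langle\cdot\rangle$ denote the average under the probability measure $N_t^{-1}\tanh\eta\,e^{tg(\eta)}d\nu(\eta)$ on $[\eta_0,\infty)$, and write $d=\eta-\eta_0$. Since $\mu<\delta^*<\tanh\eta_0$, the number $\kappa=\tanh\eta_0-\mu$ is positive. On this interval $-1\le g'\le-\kappa$.

Fix $r>0$. For $t\ge P/\kappa$, the region $d>r$ contributes at most

$$\frac{e^{(P-\kappa t)r}}{\tanh\eta_0\;\nu([\eta_0,\eta_0+\kappa r/2])\;e^{-t\kappa r/2}}$$

to $\langle e^{Pd}\rangle$. The denominator is positive because $\eta_0$ is in the support of $\nu$, and the ratio tends to zero. The region $d\le r$ contributes at most $e^{Pr}$. As $r$ is arbitrary, $\langle e^{Pd}\rangle\to1$, and hence also $\langle d\rangle\to0$.

Write $a=h-\mu t$. The symmetry of $\nu$ gives

$$W_t(h)/N_t=\langle e^{a\eta}\rangle-\langle e^{-(h+\mu t)\eta}\rangle.$$

Once $\mu t\ge P$, the second average is at most $\lambda^{P-\mu t}$. If $0\le a\le P$, the first differs from $\lambda^a$ by at most $\lambda^P(\langle e^{Pd}\rangle-1)$. If $a<0$, it differs from $\lambda^a$ by at most $|a|\lambda^a\langle d\rangle\le\langle d\rangle/\eta_0$. All three bounds tend to zero. ∎

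**Changes to the construction** We make four changes.

1. The program begins with a chain of $T_1\ge1$ new plain instructions that leave the counters unchanged. In particular, no edge enters $v_0$.
2. We reset $\xi_{v_0}=-1$ in every $\xi\in\Xi$. This alters only votes on the first edge, and only raises them, so separability is preserved. The coefficient of $(k,\xi)$ now depends only on $k$.
3. For each $\xi$ we add an *even helper* and an *odd helper*, each with coefficient $H/|\Xi|$. The marked vertices for these attributes are those of even level and of odd level, respectively. On an edge from $u$ to $w$, a helper votes $\xi_w$ if $w$ is marked and $-\xi_u$ if $u$ is marked. Exactly one case applies, since $P$ is even.
4. The first edge has label $+1$ and all other edges have label $-1$.

We will choose $\varepsilon$, the rational coefficients, $H$, and $T_1$ in that order. All of them will be constants.

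At $t=0$ all weights vanish and the algorithm predicts $-1$, so the first edge is the only misclassified example. We continue the induction for $t\ge1$, when $v\ne v_0$.

The height of the control attribute $(k,\xi)$ is

$$b_k(t)+\xi_v\mathbf 1[v\text{ is marked}],$$

where $b_k(t)\ge0$ counts the edges traversed so far on which all attributes of type $k$ vote $+1$. Both $b_k(t)$ and whether $v$ is marked depend only on $k$ and $t$. This height differs from $\mu t$ by at most $D+2\le P$. The helpers have heights of the same form, with $b=1$ for the even helpers and $b=0$ for the odd ones. Thus all heights satisfy (5).

**Edges that do not leave $v$** Consider a control type, or one of the two kinds of helper, and an edge from $u\ne v$ to $w$. There are three possibilities for its contribution to the score.

- If its vote is $-\xi_u$ with $u\ne v_0$, the contribution is zero.
- If its vote is $\xi_w$, the contribution is zero for $w\ne v$. It is positive for $w=v$, because $W_t$ is increasing.
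- If its vote is always $+1$, the contribution is a positive multiple of $\mathbf E\,W_t(h)$. Since $W_t$ is odd and strictly increasing, this is nonnegative, and it is positive when $b\ge1$.

At least two cyclically consecutive control types vote $+1$ on the edge. We have $b_k(t)\ge1$ unless $p_k(v_0)$ is odd and at most $2B$, and that cannot hold for two consecutive types. So some control type that votes $+1$ has $\mathbf E\,W_t(h)\ge\ell_t$, where $\ell_t>0$ is the least value of this average among the types with $b_k(t)\ge1$.

Let $U_t$ be the largest value of $|W_t(h)|$ over integers $h$ that satisfy (5) and $|h|\le t$. Neither $\ell_t$ nor $U_t$ depends on the machine. Lemma 5 gives

$$\liminf_t\ \ell_t/N_t\ge\lambda^{-P},\qquad\limsup_t\ U_t/N_t\le\lambda^P.$$

Hence $\sup_{t\ge1}U_t/\ell_t$ is finite.

The counter attributes contribute at most $6\varepsilon U_t$ in absolute value. We can therefore fix a constant $\varepsilon\le\rho/(12\lambda^P)$ such that every edge not leaving $v$ has a positive score for all $t\ge1$. We take it small enough that this remains true if the coefficient of each type and of each counter attribute changes by a factor of at most two. The conclusion holds for every $H\ge0$.

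Now round the coefficients to rationals as in Section 4, by factors of at most two and keeping them equal within each type.

**Edges that leave $v$** Ignore the helpers for the moment. Resetting $\xi_{v_0}$ has not affected the normalized scores of these edges computed in Section 4. By Lemma 5, their actual scores divided by $N_t$ differ from those normalized scores by an amount tending to zero, uniformly over machines. So there are positive constants $T_0$ and $\rho'$ such that, for $t\ge T_0$, every edge leaving $v$ has a score of the required sign and of absolute value at least $\rho'N_t$.

On an edge leaving $v$, the helpers for which $v$ is unmarked contribute zero. The other helpers contribute

$$-\frac H2\big(W_t(b+1)-W_t(b-1)\big)<0,\tag{6}$$

where $b=0$ for odd $t$ and $b=1$ for even $t$. The remaining attributes contribute at most a constant times $U_t$. We choose the integer $H$ so large that the total is negative at each of the finitely many times $1\le t<T_0$.

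By Lemma 5, expression (6) divided by $N_t$ tends to zero. Choose $T_1\ge T_0$ so that (6) has absolute value less than $\rho'N_t$ for all $t\ge T_1$.

If $t<T_1$, the walk is still in the initial chain, and exactly one edge leaves $v$. For $t<T_0$ its score is negative by the choice of $H$. For $T_0\le t<T_1$ its score is negative without the helpers, and they only lower it. If $t\ge T_1$, the helpers are too small to change the sign of any edge leaving $v$. This completes the induction.

The chain adds a constant number of instructions. Replacing coefficients by repeated attributes as before proves Theorem 2 for symmetric priors. ∎

## 6 Conclusion

For the priors considered here, the standard analysis reaches the true threshold. Above $\delta^*$ it bounds the mistakes by a multiple of $1+\ln n$. Below $\delta^*$ a target distribution still exists, but no decidable condition on the examples characterizes convergence. Any sound and effectively checkable method for proving mistake bounds must therefore miss some separable sets on which the algorithm converges.

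The result also shows what *SASB* gains from its uniform prior. Our models satisfy the symmetry condition of [LM97] and have a single relevant attribute, so those two features do not ensure convergence. Among our symmetric priors, convergence for every positive gap holds exactly when the prior gives weight to attributes that are arbitrarily close to uninformative.

We have not treated the boundary case $\delta=\delta^*$. We have also fixed the probability of each label at $\frac12$, whereas *SASB* learns it, and Section 5 uses the rule for breaking ties to select the first mistake. It would be of interest to know whether a simulation that is independent of the order of presentation is still possible when the label probability is learned.
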